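# Demonstration-Corrected Planning: Minimax Rates for Multi-Task Imitation with World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a world model help an agent generalize across tasks when it receives no more data than a behavior-cloning policy? We answer this question in the linear contextual MDP that Zhang, Huang and Du use to motivate World Action Planner. The tasks form an $m$-dimensional family, dynamics and rewards are unknown, and the only data are $K$ expert demonstrations. We give a model-based learner with average suboptimality $\tilde O(K^{-1/2-3/(2m)}+K^{-3/4})$ and polynomial dependence on all dimensions and the horizon. If the demonstrations cover the feature space, the second term improves to $K^{-1}$. Lower bounds show that the exponent is optimal for every $m$ under coverage, and for $m\ge6$ without it. Learners that use only the action labels suffer $\Omega(m^{-4}K^{-2/m})$, so they need exponentially more demonstrations. Planners with rewards and exploration but no expert suffer $\Omega(K^{-1/2})$. The main idea is that the error of a learned model acts as a small reward that varies smoothly with the task, which demonstrations can cancel.

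## 1 Introduction

A generalist robot is trained on some tasks and deployed on others. It can clone a task-conditioned policy, or it can learn the dynamics that the tasks share and plan with them. Zhang, Huang and Du (2026) report large gains for the second design with World Action Planner, and they offer two theoretical explanations. In tabular MDPs with many tasks, a planner that can evaluate rewards beats an imitator that cannot. In linear MDPs, a planner with exploration and reward samples attains suboptimality $\tilde O(K^{-1/2})$, while low-degree classifiers cannot express the optimal policy.

As those authors note, the first result compares learners with different observations, and the second limits only expressivity. It therefore remains open whether the gain comes from the world model or from the rewards and exploration that accompany it. It is also open what demonstrations alone can achieve.

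We settle both questions in their linear model, for smoothly parametrized task families. Under feature coverage, the worst-case rates are as follows, up to logarithms and factors independent of $K$.

| Learner | Data | Average suboptimality |
|---|---|---|
| Any label-only imitator | $K$ demonstrations | at least $K^{-2/m}$ |
| Best planner without an expert | $K$ exploratory episodes with rewards | $K^{-1/2}$ |
| Demonstration-corrected planner | $K$ demonstrations | $K^{-\min\{1,\ 1/2+3/(2m)\}}$, which is optimal |

Our contributions are: **(i)** a learner that uses neither rewards nor exploration, yet converges faster than every planner without an expert; **(ii)** a matching lower bound for all learners; and **(iii)** an exponential separation between model-based and label-only learning from identical data, which no increase in policy expressivity removes.

## 2 Related Works

**Models versus policies.** Dong et al. (2020) show that optimal policies can be far more complex than the dynamics. Sun et al. (2019) separate model-based from model-free reinforcement learning by restricting how a learner sees states. Our definition of a label-only learner adapts their idea. Yu (2026) shows that imitated world-action models and behavior cloning have the same population target. Our results concern finite samples.

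**Imitation with function approximation.** Guarantees for behavior cloning scale with the complexity of the policy class (Rajaraman et al., 2021; Foster et al., 2024). Moulin et al. (2025) obtain rate $K^{-1/2}$ when action values are linear in known features. Here action values are nonlinear in the task. Joshi et al. (2025) obtain rate $1/K$ for contextual bandits with a finite reward class, and Viano et al. (2026) show that reward realizability alone is insufficient in general MDPs. Belogolovsky et al. (2021) study contextual inverse reinforcement learning with access to a planner for the true dynamics. Tran et al. (2026) treat finitely many soft-optimal experts with low-rank logits.

**Borrowed ideas.** Feature matching is due to Abbeel and Ng (2004). Uncertainty penalties are standard (Jin et al., 2021), and Chang et al. (2021) and Zeng et al. (2023) imitate inside a penalized learned model. Their bounds pay the model error to first order, and this is the term we cancel. We select a central reward as in contextual inverse optimization (Besbes et al., 2021; Gollapudi et al., 2021), and we smooth the planner as in Berthet et al. (2020). The exponent $\frac12+\frac3{2m}$ also governs approximation by zonotopes and shallow ReLU networks (Bourgain et al., 1989; Matoušek, 1996; Bach, 2017), which suggested our lower-bound construction.

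## 3 Methods

### 3.1 Tasks and Demonstrations

The MDP has finite state layers $\mathcal S_1,\dots,\mathcal S_H$ and a finite action set, all of arbitrary size. It is linear (Jin et al., 2020): for known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$,
$$P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad \sum_{s'}\|\mu_h(s')\|\le d. \tag{1}$$
The maps $\mu_h$ and the initial distribution are unknown. We write $\mu_hf=\sum_{s'}\mu_h(s')f(s')$.

A task $c$ is uniform on $[0,1]^m$. It has a known $C^2$ feature map $\psi(c)\in\mathbb R^{d'}$ with $\|\psi\|\le1$ and $\|\partial_i\psi\|,\|\partial_i^2\psi\|\le L$, where $L\ge1$. Put $r_\Theta(s,a;c)=\phi(s,a)^\top\Theta_h\psi(c)$ for $s\in\mathcal S_h$. The true reward is $r_{\Theta^*}$, for an unknown $\Theta^*$ in the compact convex set
$$\mathcal T=\{\Theta:\ \|\Theta_h\|_F\le\sqrt{dd'}\text{ for all }h,\ \ 0\le r_\Theta\le1\}.$$

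Policies may depend on the task and the history, and may be randomized. Let $J_\Theta(\pi)$ be the expected return, averaged over tasks, and let
$$\mathrm{Sub}(\pi)=\max_{\pi'}J_{\Theta^*}(\pi')-J_{\Theta^*}(\pi).$$
The demonstrator $\pi_E$ is any policy with $\mathrm{Sub}(\pi_E)\le\epsilon_0$, where $\epsilon_0$ is known. The main case is $\epsilon_0=0$. The learner receives $K$ independent demonstrations $(c,s_1,a_1,\dots,s_H,a_H)$. It observes no rewards and cannot interact.

Two conventions cost nothing. First, $s_1$ is fixed: otherwise prepend a step with one state, a constant unit feature and zero reward. Second, the learner has an extra action *quit*, which has $\phi=0$ and ends the episode. Rewards are nonnegative, so this does not change the optimal value, and continuing arbitrarily instead of quitting can only help.

### 3.2 The World Model

Split the demonstrations into batches $0,1,\dots,H$ of size $N=\lfloor K/(H+1)\rfloor$. Batch $h\ge1$ is used only at step $h$, where it supplies features $\phi_k$ and next states $s'_k$. For $s\in\mathcal S_h$, define
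$$\Lambda_h=I+\sum_k\phi_k\phi_k^\top,\qquad u(s,a)=\|\phi(s,a)\|_{\Lambda_h^{-1}}.$$
Let $\tau$ be $\max_{s,a}u(s,a)$, over all layers, clipped to $[K^{-1/2},K^{-1/4}]$. We will match features of actions with uncertainty at most $\tau$ and penalize the other actions. Accordingly, set
$$\chi=\mathbf 1\{u\le\tau\}\,(\Lambda_h^{-1/2}\phi,\ u)\in\mathbb R^{d+1},\qquad b=u\,\mathbf 1\{u>\tau\},\qquad \Phi=(\phi,\chi,b).$$

For $w\in\mathbb R^{2d+2}$ and a standard Gaussian vector $\xi$, let the random action $a_w(s)$ maximize $\langle\Phi(s,a),w+\xi/K\rangle$. Define
$$M_w(s)=\max_a\langle\Phi(s,a),w\rangle,\qquad F_w(s)=\mathbb E\,M_{w+\xi/K}(s),\qquad \Phi_w(s)=\mathbb E\,\Phi(s,a_w(s)).$$
Let $\mathcal F$ consist of all functions $g_1+g_2-g_3-g_4$ in which each $g_i$ has the form $M_w$, $F_w$ or $\langle\Phi_w,w'\rangle$, with its own parameters $\|w\|,\|w'\|\le K$.

For $h<H$, the world model $\hat\mu_h$ is any map that satisfies (1) for a transition kernel $\hat P_h$ and passes the tests
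$$\sum_k\langle\phi_k,v\rangle\big(f(s_k')-\hat P_kf\big)\le\sum_k\langle\phi_k,v\rangle^2\big(f(s'_k)^2+2\hat P_k(f^2)\big)+B \tag{2}$$
for all $f\in\mathcal F$ and $\|v\|\le K$. Here $\hat P_kf=\langle\phi_k,\hat\mu_hf\rangle$, and $B=Cd\log(K/\delta)$ for a large absolute constant $C$ and failure probability $\delta$.

### 3.3 The Demonstration-Corrected Planner

Set
$$\beta=12d+2B,\quad \gamma=6\beta LH\sqrt{mdd'},\quad D=Hdd',\quad \Gamma=6(D+1)\gamma,$$
$$\epsilon=K^{-\frac12-\frac3{2m}}+\tau K^{-\frac12}+\epsilon_0.$$
Let $V^\Theta,Q^\Theta$ be the optimal values in $\hat P$ for the reward $r_\Theta-\Gamma b$, and let $A^\Theta=Q^\Theta-V^\Theta$. Because quitting is allowed, $0\le V^\Theta\le H$.

**Smooth corrections.** Let $(\omega_\alpha)_{\alpha\in\mathbb N^m}$ be the orthonormal basis of $L^2([0,1]^m)$ formed by products of $1$ and $\sqrt2\cos(\pi jx)$. Let $\Pi_n$ project onto the indices with $\max_i\alpha_i<n$. Let $n_0$ be the largest integer with $2n_0-1\le K^{1/\max\{m,3\}}$. The class $\mathcal E$ consists of all $e=(e_h)_{h\le H}$, with $e_h:[0,1]^m\to\mathbb R^{d+1}$, such that
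$$\|e_h(c)\|\le1,\qquad \|e_h-\Pi_ne_h\|_{L^2}\le n^{-3/2}\quad(1\le n\le n_0).$$
We write $\langle y,e\rangle=\sum_h\int\langle y_h(c),e_h(c)\rangle\,dc$.

**Planning with a correction.** Given $\Theta$, $e$ and $c$, start from $\tilde V_{H+1}=0$ and compute
$$w_h=\big(\Theta_h\psi(c)+\hat\mu_h\tilde V_{h+1},\ e_h(c),\ -\Gamma\big),\qquad \tilde V_h=F_{w_h}.$$
The policy $\pi^{\Theta,e}$ plays $a_{w_h}(s)$, with fresh noise at each step. Put $U_h=\tilde V_h-V_h^\Theta$ and $U(\Theta,e)=\int U_1(s_1;c)\,dc$.

**Demonstration statistics.** Along a demonstration, let $G^\Theta=\sum_hA^\Theta(s_h,a_h;c)$. Let $\bar G^\Theta$ and $\bar S^\Theta$ be the means of $G^\Theta$ and $(G^\Theta)^2$ over batch $0$. From the same batch, form
$$\bar y_h(c)=\frac1N\sum_k\ \sum_{\max_i\alpha_i<n_0}\omega_\alpha(c)\,\omega_\alpha(c_k)\,\chi(s_h^k,a_h^k).$$

> **Algorithm 1: Demonstration-Corrected Planner**
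>
> 1. **Fit the world model.** Find $\hat\mu$ satisfying (1) and (2).
> 2. **Screen rewards.** Let $W$ contain those $\Theta\in\mathcal T$ for which
> $$\bar S^\Theta\le p_1K\epsilon^2\quad\text{and}\quad\min_{e\in2\gamma\mathcal E}\big[U(\Theta,e)-\langle\bar y,e\rangle\big]\le\bar G^\Theta+p_1\epsilon.$$
> The polynomial factor $p_1$ is fixed in Lemma 6.
> 3. **Choose a reward.** Let $\bar\Theta$ be the centroid of the closed convex hull of $W$.
> 4. **Fit the correction.** Let $\hat e$ minimize $U(\bar\Theta,e)-\langle\bar y,e\rangle$ over $e\in6\gamma\mathcal E$.
> 5. **Plan.** Return $\hat\pi=\pi^{\bar\Theta,\hat e}$. If a step is infeasible, return any policy.

## 4 Theoretical Insights

### 4.1 What Demonstrations Alone Can Achieve

We write $x\lesssim y$, or $x=\tilde O(y)$, when $x\le py$ for a fixed polynomial $p$ in $d,d',m,H,L$ and $\log(K/\delta)$. The numbers of states and actions do not enter. The demonstrations have *coverage* $\kappa>0$ if $\mathbb E^{\pi_E}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ at every original step. This expectation averages over tasks.

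**Theorem 1 (Upper bound).** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Sub}(\hat\pi)\lesssim K^{-\frac12-\frac3{2m}}+K^{-\frac34}+\epsilon_0.$$
*Under coverage $\kappa$, which the algorithm need not know, $K^{-3/4}$ can be replaced by $1/(\sqrt\kappa\,K)$.*

Informally, planning in $\hat P$ is the same as planning in $P$ with an extra reward of size $K^{-1/2}$. Optimal values are maxima of smooth functions of the task, so they have $3/2$ derivatives in mean square. The extra reward inherits this smoothness. Matching the demonstrator against all equally smooth rewards then shrinks its effect by a further factor of $K^{-3/(2m)}+K^{-1/2}$.

### 4.2 When Does a World Model Outperform Cloning

Optimal action values have the form $\langle\phi(s,a),w_h(c)\rangle$. An optimal label $a$ at $s$ says exactly that $w_h(c)$ lies in the *cone*
$$\{w:\ \langle\phi(s,a)-\phi(s,a'),w\rangle\ge0\text{ for all }a'\}.$$

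**Definition.** A learner is *label-only* if its decision rule for step $h$ depends on the demonstrations only through their tasks, their state–action pairs at step $h$, and the cones of their other pairs.

This includes every method that fits a separate policy to each step, with any class and any loss. It also includes zero-one empirical risk minimization over policies $\arg\max_a\langle\phi(s,a),w_h(c)\rangle$, where a label counts as matched if it attains the maximum. The maps $w_h$ may be arbitrarily expressive and may share parameters.

**Theorem 2 (Lower bounds).** *Let $m\ge1$ and $K\ge2$. The following bounds on worst-case expected suboptimality hold already for $H=2$, $d=m+2$, $d'=m+1$, $L=1$, coverage $1/(6d)$ and a deterministic optimal demonstrator.*

**(i)** *Every learner given $K$ demonstrations suffers*
$$\Omega\Big(\frac1K\Big)+\Omega_m\Big(\frac{K^{-1/2-3/(2m)}}{\sqrt{\log K}}\Big).$$
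*The second bound persists if the learner knows $\Theta^*$, chooses tasks adaptively, and may replace any demonstration by an episode of its own.*

**(ii)** *Every label-only learner suffers $\Omega(m^{-4}K^{-2/m})$, even if it knows $\Theta^*$ and chooses its $K$ tasks in advance.*

**(iii)** *Every learner with $K$ episodes of its own and no demonstrations suffers $\Omega(K^{-1/2})$, even if it knows $\Theta^*$.*

Here $\Omega$ hides an absolute constant and $\Omega_m$ a constant depending on $m$.

Theorem 1 and part (i) determine the minimax exponent for every $m$ under coverage, and for $m\ge6$ without it. At accuracy a small constant times $m^{-4}$, part (ii) forces label-only learners to use $2^m$ demonstrations. On the same instances, Algorithm 1 uses $\mathrm{poly}(m)$. Part (iii) is a standard bandit bound, included to show that no planner without an expert matches Theorem 1.

## 5 Conclusion and Limitations

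In linear contextual MDPs, a world model gives an exponential advantage over cloning without any additional data. The demonstrations are also useful beyond fitting the model, because they cancel its leading error.

Our guarantee averages over tasks, whereas the planner of Zhang et al. (2026) has a guarantee for every task. Algorithm 1 is statistically efficient, but we do not claim that its first three steps run in polynomial time. Theorem 2(ii) uses large action sets. For $m\le5$ without coverage, our upper bound $K^{-3/4}$ does not match our lower bound, and the exponent there remains open.

---

**Appendix Overview.** Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C states two classical tools.

## A The Model-Based Imitation Agent

### A.1 Setup

The symbol $\mathbb E^\pi$ averages over a fresh task and an episode in the true MDP, with the training data fixed. All quantities vanish after quitting. Let $u(\pi)$, $b(\pi)$ and $A^\Theta(\pi)$ be the expected sums of $u$, $b$ and $A^\Theta$ along the episode. Define
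$$y_h^\pi(c)=\mathbb E^\pi[\chi(s_h,a_h)\mid c],\qquad \|y\|_{\mathcal E}=\sup_{e\in\mathcal E}\langle y,e\rangle.$$
The set $\mathcal E$ is convex, symmetric and weakly compact. It contains the constant $e^\circ$ given by $e^\circ_h=(0,\dots,0,1)$, and
$$u(\pi)=\langle y^\pi,e^\circ\rangle+b(\pi). \tag{3}$$

Since $\|\Phi\|\le2$, Jensen's inequality and differentiation under the expectation give
$$M_w\le F_w\le\langle\Phi_w,w\rangle+\zeta,\qquad \nabla_wF_w=\Phi_w,\qquad\text{where }\zeta=4\sqrt d/K. \tag{4}$$
The maps $M_w$ and $F_w$ are $2$-Lipschitz in $w$. By Pinsker's inequality for shifted Gaussians, $\Phi_w$ is $2K$-Lipschitz.

Suboptimality never exceeds $H$, and the claimed rates are at least $1/K$. We may therefore assume that $K$ exceeds any fixed polynomial of the kind hidden by $\lesssim$. In particular,
$$\zeta\le\tau,\qquad \eta:=30\beta H\gamma\tau\le\gamma.$$
Every weight vector used below to represent a value function has norm $\tilde O(1)$, hence at most $K$.

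### A.2 Concentration

Each of Lemmas 1–3 holds with probability at least $1-\delta/3$. The rest of the proof is deterministic on their intersection.

**Lemma 1.** *For all $h$, $\mathbb E^{\pi_E}[u(s_h,a_h)^2]\lesssim1/K$. Consequently $\eta\,u(\pi_E)\lesssim\epsilon$ and $b(\pi_E)\lesssim\epsilon$. Under coverage $\kappa$, also $\tau\lesssim(\kappa K)^{-1/2}$.*

*Proof.* Let $\Lambda^k$ be the matrix formed from the first $k$ samples of batch $h$. Put $X_k=\|\phi_k\|^2_{(\Lambda^{k-1})^{-1}}\in[0,1]$, and let $x_k$ be its conditional mean given the earlier samples. Since $\Lambda^{k-1}\preceq\Lambda_h$, we have $x_k\ge\mathbb E^{\pi_E}[u(s_h,a_h)^2]$. Also
$$\sum_kX_k\le2\sum_k\log(1+X_k)=2\log\det\Lambda_h\le2d\log(1+N).$$
Because $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_k(x_k/2-X_k)$ has mean at most one. Markov's inequality gives $\sum_kx_k\lesssim1$, which proves the first claim.

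It follows that $u(\pi_E)\lesssim K^{-1/2}$, so $\eta\,u(\pi_E)\lesssim\epsilon$. If $b\not\equiv0$, then $\tau=K^{-1/4}$, and $b\le u^2/\tau$ gives $b(\pi_E)\lesssim K^{-3/4}\le\epsilon$. Under coverage, $\kappa u^2\le\kappa\operatorname{tr}\Lambda_h^{-1}\le\mathbb E^{\pi_E}[u(s_h,a_h)^2]$ throughout layer $h$. At the prepended step, $u^2=1/(N+1)$. ∎

**Lemma 2.** *The true model passes (2). For each $h<H$ there is a probability measure $\nu_h$ on $\mathcal S_{h+1}$ such that, for all $f\in\mathcal F$,*
$$\|(\mu_h-\hat\mu_h)f\|_{\Lambda_h}\le\beta\big(\|f\|_{L^2(\nu_h)}+1/K\big).$$
*In particular, $|(P_h-\hat P_h)f|\le\beta(\|f\|_\infty+1/K)\,u$.*

*Proof.* Condition on the step-$h$ pairs of batch $h$, for every $h$. This fixes $\mathcal F$, and the $s'_k$ are independent with laws $P_k=\langle\phi_k,\mu_h\rangle$.

For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence every centered $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb EX^2/2)\le1$, as in Bercu and Touati (2008). For $X_k=\langle\phi_k,v\rangle(f(s'_k)-P_kf)$,
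$$\tfrac12(X_k^2+\mathbb EX_k^2)\le\langle\phi_k,v\rangle^2\big(f(s'_k)^2+2P_k(f^2)\big).$$
So for fixed $(v,f)$, the true model passes (2) with $B-1$ in place of $B$, except with probability $e^{1-B}$. Both sides are $K^{O(1)}$-Lipschitz in the $O(d)$ parameters of $(v,f)$. A union bound over a net of size $K^{O(d)}$ and over $h$ proves the first claim.

Let $\ell_k=\|\phi_k\|^2_{\Lambda_h^{-1}}$, so that $\sum_k\ell_k\le d$. The measures
$$\nu'=2\sum_k\ell_k(\delta_{s'_k}+P_k+\hat P_k),\qquad \nu''(s)=\|\mu_h(s)\|+\|\hat\mu_h(s)\|$$
have masses at most $6d$ and $2d$. Choose a probability measure $\nu_h$ with $\nu'+\nu''\le8d\,\nu_h$.

Put $\sigma=\|f\|_{L^2(\nu_h)}$ and $z=(\mu_h-\hat\mu_h)f$. Cauchy–Schwarz with $\nu''$ gives $\|z\|\le4d\sigma$. Add the test for $(\hat\mu_h,v)$ to the test for $(\mu_h,-v)$, and use $\langle\phi_k,v\rangle^2\le\ell_k\|v\|^2_{\Lambda_h}$. This gives
$$\langle v,\Lambda_hz\rangle\le8d\sigma^2\|v\|_{\Lambda_h}^2+2B+4d\sigma\|v\|_{\Lambda_h}.$$
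If $z\ne0$, take $v=tz/\|z\|_{\Lambda_h}$ with $t=(\sigma+1/K)^{-1}\le K$. Then $t\|z\|_{\Lambda_h}\le12d+2B=\beta$. ∎

**Lemma 3.** *We have $\|\bar y-y^{\pi_E}\|_{\mathcal E}\lesssim\epsilon$. With $S^\Theta=\mathbb E^{\pi_E}[(G^\Theta)^2]$, every $\Theta\in\mathcal T$ satisfies*
$$|\bar G^\Theta-A^\Theta(\pi_E)|\lesssim\sqrt{S^\Theta/K}+1/K,\qquad S^\Theta\lesssim\bar S^\Theta+1/K,\qquad \bar S^\Theta\lesssim S^\Theta+1/K.$$

*Proof.* Condition on batches $1,\dots,H$. For $n\le n_0$, the function $\Pi_n\bar y_h$ is an average of independent vectors with mean $\Pi_ny_h^{\pi_E}$. Each has squared norm at most $(2n-1)^m\|\chi\|^2$, and $\|\chi\|^2\le2u^2\le2$. Lemmas 1 and 7 give
$$\|\Pi_n(\bar y_h-y_h^{\pi_E})\|_{L^2}\lesssim(2n-1)^{m/2}/K.$$

Apply this at the $O(\log K)$ scales $n=\min\{2^j,n_0\}$, and split $e\in\mathcal E$ into the corresponding frequency blocks. The block ending at $n$ has norm at most $8(2n-1)^{-3/2}$. It therefore contributes
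$$\tilde O\big((2n-1)^{(m-3)/2}/K\big)\lesssim K^{-1}+K^{-\frac12-\frac3{2m}}\le\epsilon.$$
The frequencies beyond $n_0$ contribute at most $\sum_h\|y_h^{\pi_E}\|_{L^2}\,n_0^{-3/2}\lesssim K^{-1/2}n_0^{-3/2}$. This is $\tilde O(\epsilon)$ because $n_0\ge\frac14K^{1/\max\{m,3\}}$.

Finally, $G^\Theta$ is bounded by $\tilde O(1)$ and is $\tilde O(1)$-Lipschitz in $\Theta$. Apply Lemma 7 to $G^\Theta$ and $(G^\Theta)^2$ on a $1/K$-net of $\mathcal T$, using $\mathbb E[(G^\Theta)^4]\lesssim S^\Theta$. ∎

### A.3 Model Error as a Smooth Reward

Let $v^\Theta=\int V_1^\Theta(s_1;c)\,dc$.

**Lemma 4.** *For every $\Theta\in\mathcal T$ there is $e^\Theta\in\mathcal E$ such that every policy $\pi$ satisfies*
$$\big|J_\Theta(\pi)-\Gamma b(\pi)-v^\Theta-A^\Theta(\pi)-\gamma\langle y^\pi,e^\Theta\rangle\big|\le\gamma\,b(\pi).$$

*Proof.* Define $z_h(c)=\Lambda_h^{1/2}(\mu_h-\hat\mu_h)V^\Theta_{h+1}(\cdot\,;c)$, with $z_H=0$, and put $e_h^\Theta=(z_h,0)/\gamma$. Each $V_{h+1}^\Theta(\cdot\,;c)$ has the form $M_w$, so Lemma 2 gives $\|z_h(c)\|\le2\beta H\le\gamma$. The Bellman equation in $\hat P$ can be written as
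$$r_\Theta-\Gamma b=A^\Theta+V_h^\Theta-P_hV_{h+1}^\Theta+\langle\Lambda_h^{-1/2}\phi,z_h\rangle. \tag{5}$$
The last term equals $\gamma\langle\chi,e_h^\Theta\rangle$ if $u\le\tau$. Otherwise $\chi=0$ and the term is at most $\gamma b$ in absolute value. Summing (5) under $\pi$ proves the inequality.

It remains to prove smoothness. Fix a state $s$ and all task coordinates except $x=c_i$, and write $g(x)=V^\Theta_{h+1}(s;c)$. This is a maximum, over finitely many deterministic policies, of functions $\langle q,\psi(c)\rangle+\text{const}$ with $\|q\|\le H\sqrt{dd'}$. With $L'=LH\sqrt{dd'}$, it follows that $g$ is $L'$-Lipschitz and $g+L'x^2/2$ is convex. Thus $g'$ has total variation at most $4L'$ on $(0,1)$.

Extend $g$ evenly with period $2$. Its derivative then has variation at most $12L'$ per period. The second difference
$$\mathsf D_tg(x)=g(x+t)+g(x-t)-2g(x)$$
is the convolution of the measure $g''$ with $(t-|\cdot|)_+$. Therefore $\int_0^1|\mathsf D_tg|\le6L't^2$. Since also $|\mathsf D_tg|\le2L't$, we obtain $\int_0^1(\mathsf D_tg)^2\le12L'^2t^3$.

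As a function of the state, $\mathsf D_tV^\Theta_{h+1}(\cdot\,;c)$ belongs to $\mathcal F$. The measure $\nu_h$ of Lemma 2 does not depend on $c$, so Fubini's theorem gives
$$\|\mathsf D_tz_h\|_{L^2}^2\le2\beta^2(12L'^2t^3+K^{-2}).$$
The operator $\mathsf D_t$ multiplies the coefficient of $\omega_\alpha$ by $2\cos(\pi\alpha_it)-2$. If $\alpha_i\ge n$, the mean square of this factor over $t\in[0,1/n]$ is at least $(2-2/\pi)^2\ge1$. Average over $t$ and sum over $i$. For $n\le n_0\le K^{1/3}$, this yields
$$\|z_h-\Pi_nz_h\|^2_{L^2}\le26\,m\beta^2L'^2n^{-3}\le\gamma^2n^{-3}.\qquad∎$$

### A.4 Transfer from Imagination

The map $e\mapsto U(\Theta,e)$ is convex and continuous, because the planning recursion combines affine maps, positive averages and maxima. The minima in Algorithm 1 are therefore attained. By (4) and the chain rule, the gradient $\nabla U(\Theta,e)$ is the task-conditional expectation of $\chi$ under $\pi^{\Theta,e}$ in the model $\hat P$.

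**Lemma 5.** *Let $\Theta\in\mathcal T$ and $e,e'\in6\gamma\mathcal E$.*

**(a)** *Every policy $\pi$ satisfies $A^\Theta(\pi)+\langle y^\pi,e\rangle\le U(\Theta,e)+\eta\,u(\pi)$.*

**(b)** *The policy $\pi=\pi^{\Theta,e}$ satisfies*
$$A^\Theta(\pi)+\langle y^\pi,e'\rangle\ge U(\Theta,e)+\langle\nabla U(\Theta,e),e'-e\rangle-\eta\,u(\pi)-H\zeta.$$

*Proof.* Put $q_h=A^\Theta+\langle\chi,e_h\rangle+\hat P_hU_{h+1}$, which equals $\langle\Phi,w_h\rangle-V_h^\Theta$. By (4),
$$\max_aq_h(s,a)\le U_h(s)\le\mathbb E_{a\sim\pi^{\Theta,e}}\,q_h(s,a)+\zeta. \tag{6}$$
We have $\max_aA^\Theta=0$ and $|\langle\chi,e_h\rangle|\le9\gamma\tau$. Induction gives $|U_h|\le10H\gamma\tau$. As $U_{h+1}\in\mathcal F$, Lemma 2 and the left side of (6) give
$$A^\Theta+\langle\chi,e_h\rangle\le U_h-P_hU_{h+1}+\eta u.$$
Summing under $\pi$ proves (a).

For (b), let $T_h$ be the value of $\pi^{\Theta,e}$ in $\hat P$ for the reward $\langle\chi,e'-e\rangle$. Then
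$$|T_h|\le18H\gamma\tau,\qquad\int T_1(s_1;c)\,dc=\langle\nabla U(\Theta,e),e'-e\rangle.$$
Moreover $T_h=\langle\Phi_{w_h},w'\rangle$ with $w'=(\hat\mu_hT_{h+1},\,e_h'-e_h,\,0)$. Hence $f_h=U_h+T_h$ lies in $\mathcal F$ and is bounded by $28H\gamma\tau$. Lemma 2 and the right side of (6) give
$$f_h(s)\le\mathbb E_{a\sim\pi}\big[A^\Theta+\langle\chi,e'_h\rangle+P_hf_{h+1}+\eta u\big]+\zeta.$$
Summing under $\pi$ proves (b). ∎

### A.5 Screening Rewards

**Lemma 6.** *For a sufficiently large polynomial $p_1$, we have $\Theta^*\in W$. Every $\Theta\in W$ has some $e\in2\gamma\mathcal E$ with*
$$U(\Theta,e)\le A^\Theta(\pi_E)+\langle y^{\pi_E},e\rangle+\tilde O(\epsilon). \tag{7}$$

*Proof.* For $\Theta\in W$, inequality (7) follows from the two screening conditions and Lemma 3. Conversely, by Lemma 3, it suffices to show that $\Theta^*$ satisfies both (7) and $S^{\Theta^*}\lesssim K\epsilon^2$, with factors that do not involve $p_1$.

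Take $e=\gamma e^{\Theta^*}-\eta e^\circ\in2\gamma\mathcal E$ and $\pi=\pi^{\Theta^*,e}$. Apply Lemma 5(b) with $e'=e$, then (3), then Lemma 4:
$$\begin{aligned}U(\Theta^*,e)&\le A^{\Theta^*}(\pi)+\gamma\langle y^\pi,e^{\Theta^*}\rangle+\eta\,b(\pi)+H\zeta\\&\le J_{\Theta^*}(\pi)-v^{\Theta^*}-(\Gamma-2\gamma)b(\pi)+H\zeta\\&\le J_{\Theta^*}(\pi_E)-v^{\Theta^*}+\epsilon_0+H\zeta.\end{aligned}$$
Lemma 4 for $\pi_E$, together with Lemma 1, now gives (7).

By (5), $Q^{\Theta^*}$ is the optimal action value in the true MDP for the reward
$$r'=r_{\Theta^*}-\Gamma b-\langle\Lambda_h^{-1/2}\phi,z_h\rangle,\qquad\text{and}\qquad r_{\Theta^*}-2\Gamma u\le r'\le r_{\Theta^*}+\gamma\tau.$$
Thus $V_h^{\Theta^*}\le V_h^*+H\gamma\tau$, where $V^*$ is the true optimal value. Let $\mathcal H_h$ consist of the task and the demonstration up to $a_h$. Then $Q^{\Theta^*}(s_h,a_h)\ge\mathbb E^{\pi_E}[\sum_{t\ge h}r'\mid\mathcal H_h]$. Therefore
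$$0\le-A^{\Theta^*}(s_h,a_h)\le H\gamma\tau+X_h+2\Gamma\,\mathbb E^{\pi_E}\Big[\sum_{t\ge h}u\ \Big|\ \mathcal H_h\Big],$$
where $X_h=V_h^*(s_h)-\mathbb E^{\pi_E}[\sum_{t\ge h}r_{\Theta^*}\mid\mathcal H_h]\in[0,H]$. Switching from $\pi_E$ to an optimal policy at step $h$ gains $\mathbb EX_h$, so $\mathbb EX_h\le\epsilon_0$. Jensen's inequality and Lemma 1 give $S^{\Theta^*}\lesssim\tau^2+\epsilon_0+1/K\lesssim K\epsilon^2$. ∎

### A.6 Proof of Theorem 1

Define
$$Z=\|y^{\hat\pi}-y^{\pi_E}\|_{\mathcal E}+b(\hat\pi),\qquad \Delta(\Theta)=J_\Theta(\pi_E)-J_\Theta(\hat\pi)+\Gamma b(\hat\pi).$$
The function $\Delta$ is affine. By (3), $u(\hat\pi)\le u(\pi_E)+Z$, so $\eta\,u(\hat\pi)\le\gamma Z+\tilde O(\epsilon)$. Applying Lemma 4 to both policies gives
$$\big|\Delta(\Theta)-A^\Theta(\pi_E)+A^\Theta(\hat\pi)\big|\le\gamma Z+\tilde O(\epsilon). \tag{8}$$

**Screened rewards.** For $\Theta\in W$, combine (7) with Lemma 5(a) for $\hat\pi$. This gives $A^\Theta(\pi_E)-A^\Theta(\hat\pi)\ge-3\gamma Z-\tilde O(\epsilon)$. By (8),
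$$\Delta(\Theta)\ge-4\gamma Z-\tilde O(\epsilon). \tag{9}$$
Since $\Delta$ is affine, (9) holds on the closed convex hull of $W$.

**The selected reward.** Optimality of $\hat e$ gives $\langle\nabla U(\bar\Theta,\hat e)-\bar y,\ e'-\hat e\rangle\ge0$ for every $e'\in6\gamma\mathcal E$. Lemmas 5(b) and 3, followed by Lemma 5(a) for $\pi_E$, give
$$\begin{aligned}A^{\bar\Theta}(\hat\pi)+\langle y^{\hat\pi},e'\rangle&\ge U(\bar\Theta,\hat e)+\langle y^{\pi_E},e'-\hat e\rangle-\gamma Z-\tilde O(\epsilon)\\&\ge A^{\bar\Theta}(\pi_E)+\langle y^{\pi_E},e'\rangle-\gamma Z-\tilde O(\epsilon).\end{aligned}$$
The minimum of $\langle y^{\hat\pi}-y^{\pi_E},e'\rangle$ over $e'\in6\gamma\mathcal E$ is $-6\gamma(Z-b(\hat\pi))$. With (8), we obtain
$$\Delta(\bar\Theta)\le-4\gamma Z+6\gamma\,b(\hat\pi)+\tilde O(\epsilon). \tag{10}$$

**The true reward.** By Lemmas 6 and 8, $\Theta'=\bar\Theta-(\Theta^*-\bar\Theta)/D$ lies in the closed convex hull of $W$. So (9) and (10) give
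$$\Delta(\Theta^*)=(D+1)\Delta(\bar\Theta)-D\,\Delta(\Theta')\le-4\gamma Z+\Gamma b(\hat\pi)+\tilde O(\epsilon).$$
The term $\Gamma b(\hat\pi)$ cancels, leaving $J_{\Theta^*}(\pi_E)-J_{\Theta^*}(\hat\pi)\lesssim\epsilon$. Hence $\mathrm{Sub}(\hat\pi)\lesssim\epsilon$. Finally, $\tau\le K^{-1/4}$ always, and $\tau\lesssim(\kappa K)^{-1/2}$ under coverage. ∎

## B Lower Bounds

### B.1 Setup

Auxiliary notation is local to this appendix. Let $\psi(c)=(1,c)/\sqrt{m+1}$, $\Theta^*_1=0$ and $\Theta^*_2\psi(c)=(1,c,0)$. A second-step action with feature $(p_0,p,0)$ then pays $p_0+\langle p,c\rangle$. We pad action sets with duplicates, and the demonstrator breaks ties in a fixed order.

Each layer contains $d$ *forced* states. At the $i$-th, every action has the basis vector $\mathbf e_i$ as its feature. The initial state is $s_\star$ with probability $1/2$, and otherwise a uniform forced state. At $s_\star$, actions $+$ and $-$ have features $\mathbf e_1$ and $\mathbf e_2$.

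The first-step features $\mathbf e_1$ and $\mathbf e_2$ lead to distributions $\nu_+$ and $\nu_-$ on the second layer. Every other basis vector leads to a uniform forced state. Whatever $\nu_\pm$ are, (1) holds and every policy has coverage $1/(6d)$.

Let $g(c)=\int V_2^*(s;c)\,(\nu_+-\nu_-)(ds)$. A policy that chooses $+$ with probability $(1+x(c))/2$ satisfies
$$\mathrm{Sub}\ge\frac14\int(|g|-xg)\,dc. \tag{11}$$

### B.2 Arbitrary Learners: Proof of Part (i)

**Construction.** Let $J$ be the least integer such that $n=mJ$ and $N=Jn^{m-1}$ satisfy $N\ge4K$. Then $n$ is within a factor depending on $m$ of $K^{1/m}$. Let
$$\mathcal V=\{1\}\times\{0,\tfrac1n,\dots,\tfrac{n-1}n\}^{m-1},$$
and let $T$ be a uniform grid of $C_mK^4$ points in $[0,m]$, with $C_m$ large.

Add second-layer states $(v,t,y)\in\mathcal V\times T\times\{0,1\}$. Each has two actions, paying $\frac12$ and $\frac12+y(\langle v,c\rangle-t)/(2m)$. These rewards lie in $[0,1]$, and their features have norm at most one.

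Draw $N$ independent standard Gaussians $\xi_{v,j}$, for $v\in\mathcal V$ and $n\le j<n+J$. Set
$$a_v(t)=\lambda\sum_j\xi_{v,j}\cos(2\pi jt),\qquad\lambda=(C'_mJ\log K)^{-1/2}.$$
Under $\nu_\pm$, the pair $(v,t)$ is uniform and $\Pr(y=1\mid v,t)=(1\pm a_v(t))/2$. Call $\xi$ *valid* if all $|a_v(t)|\le1$. By a Gaussian union bound, a large $C'_m$ makes the probability of invalidity smaller than any prescribed constant. For valid $\xi$,
$$g(c)=\frac1{2m}\mathbb E_{v,t}\big[a_v(t)(\langle v,c\rangle-t)_+\big]=:\langle\xi,R(c)\rangle.$$
We use this linear formula to define $g$ for every $\xi$.

**The gap has $N$ comparable directions.** If $t$ were uniform on the whole interval $[0,m]$, direct integration would give the coefficients
$$R^\infty_{v,j}(c)=\alpha\,(n/j)^2\big(1-\cos(2\pi j\langle v,c\rangle)\big),\qquad\alpha=\frac{\lambda}{8\pi^2m^2n^{m+1}}.$$
Write $v=(1,v')$ and $c=(c_1,c')$. Integration over $c_1$ makes the constant term and the different frequencies $j$ orthogonal. Since $j\le2n$, every $z\in\mathbb R^N$ satisfies
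$$\int\langle z,R^\infty\rangle^2\,dc\ge\frac{\alpha^2}{32}\sum_j\int\Big|\sum_vz_{v,j}\,e^{2\pi\mathrm ij\langle v',c'\rangle}\Big|^2dc'.$$
For fixed $j$, these exponentials are orthogonal on $[0,n/j]^{m-1}$. That cube has volume at least $(1+1/m)^{-(m-1)}\ge1/3$. The right side is therefore at least $\alpha^2\|z\|^2/100$.

Replacing the integral over $t$ by the grid changes each coordinate by $O_m(\alpha n^3/|T|)$. As $n^3\sqrt N=O_m(K^{7/2})$, a large $C_m$ ensures $\|R(c)-R^\infty(c)\|\le\alpha/20$. Hence
$$\|R(c)\|\le\sigma:=3\alpha\sqrt N,\qquad\int RR^\top dc\succeq\frac{\alpha^2}{400}I. \tag{12}$$

**Posterior uncertainty.** In episode $k$, tell the learner $g(c_k)$, a fresh uniform pair $(v,t)$, and $a_v(t)$. For valid $\xi$, this suffices to simulate either a demonstration or an episode of its own. For invalid $\xi$, let the simulation clip probabilities.

The learner thus sees at most $2K\le N/2$ adaptively chosen linear measurements of $\xi$. By successive Gaussian conditioning, its posterior is $\mathcal N(\Pi\xi,I-\Pi)$, where $\Pi$ projects onto the measured directions. So $g(c)$ is conditionally Gaussian, with some mean $M(c)$ and standard deviation $s(c)=\|(I-\Pi)R(c)\|$. With $\theta=1/7200$, (12) gives
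$$s(c)\le\sigma,\qquad\int s^2\,dc\ge\frac{N\alpha^2}{800}=\theta\sigma^2,\qquad\mathbb E[M(c)^2]\le\sigma^2.$$
Thus $s^2\ge\theta\sigma^2/2$ on a set of tasks of measure at least $\theta/2$. By Chebyshev's inequality, this holds together with $|M|\le2\sigma/\sqrt\theta$ with probability at least $\theta/4$ over the task and the data. On that event, for every $x\in[-1,1]$ and a standard Gaussian $Z$,
$$\mathbb E\big[|g|-xg\mid\text{data}\big]\ge2s\,\mathbb E(Z-|M|/s)_+=\Omega(\sigma).$$

The mean of the right side of (11) is therefore $\Omega(\sigma)$. Invalid $\xi$ contribute at most $\sigma\sqrt{\Pr(\text{invalid})}$, which is less than half of this for large $C'_m$. So some valid instance has expected suboptimality
$$\Omega(\sigma)=\Omega_m\Big(\frac{n^{-(m+3)/2}}{\sqrt{\log K}}\Big)=\Omega_m\Big(\frac{K^{-1/2-3/(2m)}}{\sqrt{\log K}}\Big).$$

**The term $1/K$.** Now let $\Theta_2^*\psi(c)=(1,c,\vartheta)$ for a uniform unknown bit $\vartheta$. Let $\nu_+=\nu_-$ put mass $1/(2K)$ on a state with two actions, with features $\mathbf e_d$ and $\mathbf e_1/2$. The remaining mass goes to a forced state. With probability at least $1/2$, no demonstration visits the special state, and the data are then independent of $\vartheta$. A test episode visits it with probability at least $1/(4K)$, and the learner loses $1/4$ there on average. ∎

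### B.3 Label-Only Learners: Proof of Part (ii)

**Construction.** Let $n=\lceil(6K)^{1/m}\rceil\le12K^{1/m}$ and $N=n^m\ge6K$. Take a $C^2$ function $\varrho:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[\frac1{4m},1-\frac1{4m}]$, with $|\varrho'|=O(m)$ and $|\varrho''|=O(m^2)$. The bump $B(x)=\prod_i\varrho(x_i)$ has integral at least $1/2$ and Hessian norm $O(m^3)$.

Let $a_0$ be a sufficiently small absolute multiple of $m^{-3}$. For $\sigma\in\{\pm1\}^N$, the function
$$f_\sigma(c)=\tfrac12\|c\|^2+\frac{a_0}{n^2}\sum_{j\in\{0,\dots,n-1\}^m}\sigma_jB(nc-j)$$
is then convex, with $|f_\sigma|\le m$ and $|\partial_if_\sigma|\le2$ on the cube. For $z$ in a finite grid $X\subset[0,1]^m$, let $\phi_\sigma(z)$ be the feature of the affine reward
$$\tfrac12+\tfrac1{8m}\big(f_\sigma(z)+\langle\nabla f_\sigma(z),c-z\rangle\big).$$
This reward lies in $[1/8,7/8]$ and its slope has norm at most $1/4$, so $\|\phi_\sigma(z)\|\le1$.

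Add one second-layer state for each $\sigma$. An action is a tuple $a=(z_{\sigma'})_{\sigma'}$ of grid points. For a small $\iota>0$, its feature is
$$\phi(\sigma,a)=(1-\iota)\,\phi_\sigma(z_\sigma)+\iota\,2^{-N}\sum_{\sigma'}\phi_{\sigma'}(z_{\sigma'}).$$
For any $w$, the action $a$ maximizes $\langle\phi(\sigma,\cdot),w\rangle$ exactly when every $z_{\sigma'}$ maximizes $\langle\phi_{\sigma'}(\cdot),w\rangle$. Hence neither the cone of $(\sigma,a)$ nor the demonstrator's action at $\sigma$ depends on $\sigma$.

Draw $\sigma^*$ uniformly and let $\nu_\pm$ be the point mass at $\pm\sigma^*$. As $\iota\to0$ and the grid becomes dense, $V_2^*(\sigma;c)$ converges uniformly to $\frac12+f_\sigma(c)/(8m)$. Up to an arbitrarily small error, we therefore have $g(c)=\sigma_j^*a_0B(nc-j)/(4mn^2)$ on cell $j$.

**Counting labels.** Let $\bar x_j\in[-1,1]$ be the $B$-weighted mean of the learner's $x(c)$ on cell $j$. Up to an arbitrarily small error, (11) gives
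$$\mathrm{Sub}\ge\frac{a_0}{32mn^2}\Big(1-\frac{\langle\sigma^*,\bar x\rangle}N\Big).$$
Fix the tasks, the learner's randomness, the initial states and the draws of forced second-layer states. All are independent of $\sigma^*$. The first-step rule of a label-only learner is now a function of at most $K$ binary labels, so $\bar x$ takes at most $2^K$ values. The sub-Gaussian maximal inequality gives
$$\frac1N\,\mathbb E\langle\sigma^*,\bar x\rangle\le\sqrt{\frac{2K\log2}N}\le\frac12.$$
Thus $\mathbb E\,\mathrm{Sub}=\Omega(a_0/(mn^2))=\Omega(m^{-4}K^{-2/m})$. ∎

### B.4 Planners without an Expert: Proof of Part (iii)

Let $\sigma$ be a uniform sign and $\lambda=1/(8\sqrt K)$. Let $\nu_\pm$ put mass $(1\pm\sigma\lambda)/2$ on the forced state that pays $1$, and the rest on the forced state that pays $0$. Then $g\equiv\sigma\lambda$.

Each episode adds at most $4\lambda^2$ to the KL divergence between the two data distributions. By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbb E[\sigma x(c)]\le1/2$. Now (11) gives $\mathbb E\,\mathrm{Sub}\ge\lambda/8$. ∎

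## C Technical Lemmas

**Lemma 7 (Bernstein's inequality; Pinelis and Sakhanenko, 1986).** *Let $X_1,\dots,X_N$ be i.i.d. in a separable Hilbert space, with $\|X_1\|\le R$ and $\mathbb E\|X_1\|^2\le\sigma^2$. For an absolute constant $C$, with probability at least $1-\delta$,*
$$\Big\|\frac1N\sum_kX_k-\mathbb EX_1\Big\|\le C\Big(\sigma\sqrt{\frac{\log(2/\delta)}N}+\frac{R\log(2/\delta)}N\Big).$$

**Lemma 8 (Minkowski–Radon; see Bonnesen and Fenchel, 1934).** *Let $\mathcal K\subset\mathbb R^D$ be nonempty, compact and convex, and let $\bar x$ be its centroid with respect to volume in its affine hull. Then $\bar x-(x-\bar x)/D\in\mathcal K$ for every $x\in\mathcal K$.*
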